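# Two-Layer Kolmogorov–Arnold Networks Converge from Small Initialization Even When the Tangent Kernel Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Eshtehardian, Yassaee and Khalaj (2026) give a convergence theorem for a two-layer Kolmogorov–Arnold Network (KAN) whose first layer is trained from a small Gaussian initialization of scale $\sigma$. Their width grows as $\lambda_0^{-2}$, where $\lambda_0$ is the least eigenvalue of the tangent kernel. With $d$ inputs and $g$ basis functions, we show that $\lambda_0=O(\sigma^2)$ as soon as there are $n>dg$ samples, and that the hypotheses of their theorem then become incompatible.

We prove that the same algorithm nevertheless reaches zero loss. We replace $\lambda_0$ by the least eigenvalue $\lambda_\star$ of a second-order kernel. This eigenvalue does not depend on $\sigma$, and for radial basis functions it is positive on generic data with up to $g^2d(d-1)/2$ samples. Width polynomial in $n,d,g,1/\lambda_\star$ and $\log(1/\sigma)$ suffices for arbitrary bounded labels. In this regime, the dependence of the width on $1/\lambda_0$ therefore falls from quadratic to polylogarithmic. No noise or regularization is added. The proof shows that gradient descent nearly preserves volume at a fine resolution, while the set on which it can stall is exponentially thin.

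## 1 Introduction

Kolmogorov–Arnold Networks (Liu et al., 2025) put a learnable univariate function on each edge and expand it in a fixed basis, such as splines or radial basis functions. Their training loss is non-convex, so the success of gradient descent (GD) needs an explanation.

Existing explanations use the tangent kernel (Jacot et al., 2018; Du et al., 2019). Gao & Tan (2025) train both layers from unit-variance initialization. Wang et al. (2026) treat the logistic loss under a tangent-kernel margin condition. Our starting point is Eshtehardian et al. (2026), abbreviated EYK, who train only the first layer and initialize it near zero. All three need the kernel to be nondegenerate at initialization. So do the sharper bounds for ordinary smooth networks of Oymak & Soltanolkotabi (2020) and Song et al. (2021).

Less is known when the initial kernel degenerates. Quadratic activations have benign landscapes (Soltanolkotabi et al., 2018). Small initialization has been analyzed for matrix sensing under restricted isometry (Soltanolkotabi et al., 2023), and for linear networks through exact conservation laws (Zhang & Peyré, 2026). Bai & Lee (2020) exploit the quadratic Taylor term of a nonlinear network, as we do, but they use random sign flips, a regularizer and a saddle-escaping algorithm. Plain GD avoids strict saddles almost surely (Lee et al., 2016), yet it may need exponential time to pass them (Du et al., 2017).

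We keep the architecture, initialization law and algorithm of EYK. Our contributions are:

- We show that the EYK theorem is confined to linearly independent first-layer features, and hence to $n\le dg$.
- We prove convergence to zero loss under a second-order condition that allows about $(dg)^2/2$ samples. The width depends only polylogarithmically on $1/\sigma$.
- We prove an $O(1/t^2)$ loss bound whose constant is also polylogarithmic in $1/\sigma$, followed by linear convergence. The admissible learning rate rises from order $\lambda_0/(n^3d^2g^6)$ to $1/(2ndg^3)$.

## 2 Preliminaries and Setup

### 2.1 The Two-Layer KAN Architecture

The network is
$$f(x)=\frac1{\sqrt m}\sum_{p=1}^m\sum_{l=1}^g\beta_{pl}\,\phi_l\Big(\sum_{k=1}^d\sum_{j=1}^g\alpha_{pjk}\phi_j(x_k)\Big).$$
Put $D=dg$ and $N=mD$. For data $(x_i,y_i)_{i\le n}$, define the features $\xi_i=(\phi_j(x_{ik}))_{j,k}\in\mathbb R^D$. Write $w_p=(\alpha_{pjk})_{j,k}$, $W=(w_1,\dots,w_m)\in\mathbb R^N$ and $\psi_p=\sum_l\beta_{pl}\phi_l$. The outputs are
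$$u_i(W)=m^{-1/2}\sum_p\psi_p(\langle w_p,\xi_i\rangle).$$
Let $r=u-y$ be the residual and $J(W)\in\mathbb R^{n\times N}$ its Jacobian. Unmarked norms are Euclidean or operator norms, and $s_{\min}(J)=\lambda_{\min}(JJ^\top)^{1/2}$.

### 2.2 Training Setup and Problem Formulation

The $\beta_{pl}$ are independent uniform signs and stay fixed. Independently, $W(0)\sim\mathcal N(0,\sigma^2I_N)$. GD on $\mathcal L=\frac12\|r\|^2$ is
$$W(t+1)=W(t)-\eta J(W(t))^\top r(W(t)).$$
The KAN tangent kernel is $H^\infty=\mathbb E[JJ^\top]$ at initialization, and $\lambda_0=\lambda_{\min}(H^\infty)$. Theorem 4.2 of EYK asserts that $\mathcal L(t+1)\le(1-\eta\lambda_0/2)\mathcal L(t)$ with probability $1-O(\delta)$, provided
$$m\gtrsim\max\Big(\frac{d^2g^6n^2}{\lambda_0^2}\log\frac n\delta,\ n\Big),\qquad \sigma=O\Big(\frac{\delta}{\sqrt{mng^3d}}\Big),\qquad \eta=O\Big(\frac{\lambda_0}{n^3d^2g^6}\Big).\tag{1}$$

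## 3 The Second-Order KAN Kernel

The eigenvalue $\lambda_0$ depends on $\sigma$, which in (1) depends on $m$. The following uses only the basis assumption of EYK, restated as Assumption 1 below.

**Proposition 3.1** (Kernel Collapse). *If $\xi_1,\dots,\xi_n$ are linearly dependent, in particular if $n>dg$, then $\lambda_0\le nd^2g^3\sigma^2$. In this case the conditions (1) cannot hold together once $n$ exceeds an absolute constant.*

The directions that $H^\infty$ loses can be recovered from curvature. Let $a,b\ge0$ be given by $a^2=\sum_l\phi_l'(0)^2$ and $b^2=\sum_l\phi_l''(0)^2$. Define
$$H^\star_{ij}=a^2\langle\xi_i,\xi_j\rangle+b^2\langle\xi_i,\xi_j\rangle^2,\qquad\lambda_\star=\lambda_{\min}(H^\star).$$
The first term is the limit of $H^\infty$ as $\sigma\to0$. With $\xi(v)=\sum_iv_i\xi_i$ and $A(v)=\sum_iv_i\xi_i\xi_i^\top$,
$$v^\top H^\star v=a^2\|\xi(v)\|^2+b^2\|A(v)\|_F^2.\tag{2}$$

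## 4 Theoretical Analysis

**Assumptions.**

1. **Basis functions:** each $\phi_l$ is twice differentiable, $|\phi_l|,|\phi_l'|,|\phi_l''|\le1$, and $\phi_l(0)=0$.
2. **Bounded labels:** $|y_i|\le1$.
3. **Lipschitz curvature:** each $\phi_l''$ is 1-Lipschitz.
4. **Positive second-order kernel:** $\lambda_\star>0$.

The first two are those of EYK. The third is additional, and holds after rescaling for cubic splines and Gaussian radial basis functions. The fourth replaces $\lambda_0>0$.

**Lemma 4.1** (Positivity on Generic Data). *Suppose the $\phi_l$ are real analytic, linearly independent and zero at the origin, and $b>0$. If $n\le g^2d(d-1)/2$, then $\lambda_\star>0$ for Lebesgue-almost every $(x_1,\dots,x_n)$.*

For $d=784$ and $g=8$, the restriction $n\le dg$ allows 6,272 samples, while Lemma 4.1 allows over 19 million.

### 4.1 Global Convergence

**Theorem 4.2** (Convergence from Small Initialization). *There is an absolute constant $C$ with the following property. Under Assumptions 1–4, let $\delta\in(0,1/3)$ and suppose*
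$$0<\sigma\le m^{-1/4},\qquad 0<\eta\le\frac1{2ndg^3},\qquad m\ge C\Theta^{12},\quad\text{where }\ \Theta=\frac{nd^5g^7}{\lambda_\star}\log^2\frac m{\sigma\delta}.$$
*Then, with probability at least $1-\delta$, the iterates converge to a point of zero loss, and*
$$\mathcal L(t)\le\frac{C\,\Theta^4\,m}{(\eta t)^2}\qquad\text{for all }t\ge1.$$
*On the same event, $\mathcal L(t+1)\le\big(1-\eta(\sigma\delta/m)^{Cdg}\big)\mathcal L(t)$ from a deterministic time onward.*

The range of $\sigma$ includes the scale in (1). For fixed data and $\delta$, it extends down to $\exp(-cm^{1/24})$.

**Proof Sketch.** We allot a fixed number of steps to each halving of the residual. If a halving fails, there is a long window on which the residual is nearly constant. By (2), a constant fraction of the neurons then have an unstable direction. Trajectories that start such a window must therefore start in an exponentially thin set. This step adapts the two-trajectory argument of Jin et al. (2017), who inject noise to avoid the thin set.

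Without noise, we must show that earlier training has not concentrated the iterate on that set. The Hessian is $J^\top J+\sum_ir_i\nabla^2u_i$. The second term has small trace, because the outer signs cancel. The first contracts strongly but has rank at most $n$, so its effect can be recorded with few bits. Counting these records, as one counts itineraries in smooth dynamics (Bowen & Ruelle, 1975), bounds the concentration. The same bound shows that the Jacobian is nonsingular when the schedule ends, and a local argument finishes the proof.

**Parameters.** Let $C_0$ be a large absolute integer. Constants in $O(\cdot)$ never depend on $C_0$. Set
$$K=gD\sqrt n,\qquad\gamma=K/\sqrt m,\qquad\kappa=\big\lceil K\sqrt{2D/\lambda_\star}\big\rceil,\qquad\ell=\big\lceil\log\tfrac m{\sigma\delta}\big\rceil,$$
$$\Gamma=C_0D\ell,\qquad M=\kappa\Gamma,\qquad\Lambda=C_0M,\qquad R=\Lambda^{-4}\sqrt{m/D},\qquad\zeta=e^{-\Gamma/20},\qquad\varrho_j=2^{1-j}\sqrt n.$$
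Since $\lambda_\star\le2gD^2$, we have $2DK^2/\lambda_\star\ge ngD$. It follows that $\Lambda^2\le32C_0^4\Theta$, so a suitable $C$ gives $m\ge\Lambda^{24}$. We use these consequences freely:
$$n\le\Lambda^2,\quad 1\le K\le\Lambda,\quad m^{-1/2}\le\gamma\le\gamma\varrho_0\le1,\quad\eta\gamma\varrho_0\le m^{-1/2},$$
$$1\le R\le\sqrt m,\quad e^\Gamma\ge m^{C_0},\quad N\ell=m\Gamma/C_0.$$

Put $a_p=\psi_p'(0)$ and $b_p=\psi_p''(0)$. Call the signs *balanced* if $|\sum_pb_p|\le gm^{3/4}$ and each of the conditions $a_p\ge a/2$, $b_p\ge b/2$, $b_p\le-b/2$ holds for at least $m/16$ neurons.

**Schedule.** Choose an integer $\tau_0$ with $h:=\eta\gamma\varrho_0\tau_0\in[\Lambda^{-10},2\Lambda^{-10}]$. In phase $j$, a *block* has $\tau_j=2^j\tau_0$ steps and a *window* has $T_j=M\Lambda^{10}\tau_j$ steps. The phase consists of $2\Lambda^3$ windows and starts at time $t_j$, where $t_0=0$. Thus
$$M\le\eta\gamma\varrho_jT_j\le2M,\qquad\eta\gamma\varrho_j(t_{j+1}-t_j)\le4\Lambda^4/C_0.\tag{3}$$
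Let $\mathcal G_j$ be the event that $\|W(0)\|\le R/4$ and $\|r(t_i)\|\le\varrho_i$ for all $i\le j$.

Write $W^t$ for the $t$-th GD iterate started at $W$. The *plateau set* $\mathcal P_j$ consists of those $W$ satisfying

- (P1) $\|r(W)\|\le\varrho_j$ and $\|W\|+\sum_{t<T_j}\|W^{t+1}-W^t\|\le R$;
- (P2) $\|r(W^t)-r(W)\|\le\varrho_j/\Lambda$ for $t\le T_j$;
- (P3) $b\|A(r(W))\|\ge K\varrho_j/(4\kappa)$.

The *singular set* is $\mathcal S=\{W:\|W\|\le R/2,\ s_{\min}(J(W))\le\zeta\}$. Write $X^\zeta$ for the $\zeta$-neighborhood of a set $X$. In the next three lemmas, balanced signs are fixed and probability is over $W(0)$.

**Lemma 4.3** (Stalling Forces a Plateau). *On $\mathcal G_j$, we have $\|W(0)\|+\sum_{t<t_{j+1}}\|W(t+1)-W(t)\|\le R/2$. On $\mathcal G_j\setminus\mathcal G_{j+1}$, some window of phase $j$ starts in $\mathcal P_j$.*

**Lemma 4.4** (Volume Stability). *Let $t\le t_\Gamma$ be the start of a block of phase $j$. For every Borel set $X$,*
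$$\mathbb P\big(\mathcal G_j\cap\{W(t)\in X\}\big)\le e^{O(m\Gamma/C_0)}\operatorname{vol}(X^\zeta).$$

**Lemma 4.5** (Thinness). *If $X=\mathcal S$, or $X=\mathcal P_j$ with $j<\Gamma$, then*
$$\operatorname{vol}(X^\zeta)\le\exp\big(-m\Gamma/400+O(m\Gamma/C_0)\big).$$

The lemmas and the theorem are proved in Appendix B.

**Remark 1** (The coefficients must move far). Suppose $\xi(v)=0$ for a unit vector $v$. The function $\langle v,u(W)\rangle$ has zero value and gradient at the origin, and its gradient is $\gamma$-Lipschitz. Every interpolant therefore satisfies $\|W\|^2\ge2|\langle v,y\rangle|\sqrt m/K$. Under (1), by contrast, $\mathbb E\|W(0)\|^2=O(1)$.

**Remark 2** (Assumption 4 cannot be replaced by $\lambda_0>0$). Take $d=g=1$, $n=2$ and $0<\xi_1<\xi_2$. Let $\phi$ be linear with nonzero slope on $[-z_0,z_0]$. A null vector of $H^\infty$ would force $\phi'(\xi_1w)=\phi'(\xi_2w)$ for all $w$. Then $\phi'$ would be constant and $\phi$ unbounded. So $\lambda_0>0$ for every $\sigma>0$.

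Now choose a unit label vector $y$ with $\xi(y)=0$. On the ball $\|W\|\le z_0$, the map $u$ is linear and orthogonal to $y$, and a GD step is $W\mapsto(I-\eta J^\top J)W$. The iterates never leave this ball, and $\mathcal L\ge1/2$ throughout. At every width, GD thus fails with high probability when $\sigma\ll z_0/\sqrt m$.

### 4.2 The Non-Collapsed Regime

The local argument that ends our proof also recovers the conclusion of EYK wherever (1) is satisfiable, with our larger learning rate. This is an application of the method of Oymak & Soltanolkotabi (2020), recorded for comparison.

**Proposition 4.6.** *Under Assumptions 1–2, suppose $\lambda_0>0$, $\sigma^2\le\delta/(2dg^2)$, $\eta\le1/(2ndg^3)$ and*
$$m\ge\frac{1600\,d^2g^4n^2}{\lambda_0^2}+\frac{32\,ndg^3}{\lambda_0}\log\frac{2n}\delta.$$
*With probability at least $1-\delta$, $\mathcal L(t+1)\le(1-\eta\lambda_0/2)\mathcal L(t)$ for all $t$.*

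## 5 Comparison and Discussion

### 5.1 Width Comparison

Table 1: Guarantees for first-layer training, omitting logarithms other than $\log(1/\sigma)$.

| Result | Samples covered at the scale $\sigma$ of (1) | Width | Learning rate |
|---|---|---|---|
| EYK | $n\le dg$ | $d^2g^6n^2/\lambda_0^2$ | $\lambda_0/(n^3d^2g^6)$ |
| Proposition 4.6 | $n\le dg$ | $d^2g^4n^2/\lambda_0^2+ndg^3/\lambda_0$ | $1/(ndg^3)$ |
| Theorem 4.2 | generically $n\le g^2d(d-1)/2$ | $(nd^5g^7/\lambda_\star)^{12}\log^{24}(1/\sigma)$ | $1/(ndg^3)$ |

For dependent features, Proposition 3.1 shows that the first two widths are at least $(dg)^{-2}\sigma^{-4}$. It also gives $\log(1/\sigma)\le\frac12\log(nd^2g^3/\lambda_0)$, so our width is polylogarithmic in $1/\lambda_0$. The price is a high polynomial degree in the other parameters. When $\lambda_0$ is not small, Proposition 4.6 is the better bound.

### 5.2 Convergence Rate Comparison

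For dependent features at the scale (1), a contraction factor $1-\eta\lambda_0/2$ would need $\Omega(m/(\eta d))$ steps to certify one halving of the loss. Theorem 4.2 reaches loss $\epsilon$ in $O(\Theta^2\sqrt{m/\epsilon}/\eta)$ steps. Our final geometric rate is much weaker than $\eta\lambda_0$, and we do not claim the factor $1-\eta\lambda_0/2$ in this regime.

## 6 Conclusion

First-layer training of a two-layer KAN reaches zero loss from small initialization even after the tangent kernel has collapsed. Curvature at the origin supplies the missing directions, and the randomness of the initialization is enough to pass every plateau. It remains open to lower the exponent 12, to obtain a final rate of order $\eta\sigma^2$, and to treat data that require third or higher derivatives.

## References

- Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. ICLR, 2020.
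- R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.*, 1975.
- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- S. S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- S. M. Eshtehardian, M. H. Yassaee and B. Khalaj. On the convergence of two-layer Kolmogorov-Arnold networks with first-layer training. ICLR, 2026.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- Y. Gao and V. Y. F. Tan. On the convergence of (stochastic) gradient descent for Kolmogorov–Arnold networks. 2025. arXiv:2410.08041.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.
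- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.
- Z. Liu et al. KAN: Kolmogorov–Arnold networks. ICLR, 2025.
- S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. 2020. arXiv:1902.04674.
- M. Soltanolkotabi, A. Javanmard and J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inf. Theory*, 2018.
- M. Soltanolkotabi, D. Stöger and C. Xie. Implicit balancing and regularization: Generalization and convergence guarantees for overparameterized asymmetric matrix sensing. arXiv:2303.14244, 2023.
- C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari and V. Cevher. Subquadratic overparameterization for shallow neural networks. NeurIPS, 2021.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
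- P. Wang, J. Zhou, P. Liznerski and M. Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov–Arnold networks. ICML, 2026.
- S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Kernels

### A.1 Proof of Proposition 3.1

Take a unit vector $v$ with $\xi(v)=0$. Averaging over the signs and using $\|\xi_i\|^2\le D$ gives
$$v^\top H^\infty v=\sum_l\mathbb E\Big\|\sum_iv_i\big(\phi_l'(\langle w,\xi_i\rangle)-\phi_l'(0)\big)\xi_i\Big\|^2\le gD\sum_i\mathbb E\langle w,\xi_i\rangle^2\le ngD^2\sigma^2.$$
The condition on $\sigma$ in (1) now gives $\lambda_0=O(\delta^2d/m)$. The condition on $m$ then gives $m\gtrsim g^6n^2m^2/\delta^4$, which fails for $n$ above an absolute constant. $\square$

### A.2 Proof of Lemma 4.1

The entries of $\xi\xi^\top$ include the $g^2d(d-1)/2$ functions $\phi_j(x_k)\phi_{j'}(x_{k'})$ with $k<k'$. These are linearly independent: set all coordinates other than $k,k'$ to zero, and use the independence of the $\phi_j$.

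Choose $n$ of these functions. Their evaluation determinant at $x_1,\dots,x_n$ is analytic and not identically zero, so it is nonzero almost everywhere. At such data, $A(v)\ne0$ for every $v\neq0$, and (2) applies. $\square$

## B Proof of Theorem 4.2

### B.1 Basic Estimates

The matrix $B(W,v)=\sum_iv_i\nabla^2u_i(W)$ is block diagonal, with blocks
$$B_p(w_p,v)=m^{-1/2}\sum_iv_i\psi_p''(\langle w_p,\xi_i\rangle)\xi_i\xi_i^\top,\qquad B_p(0,v)=b_pA(v)/\sqrt m.$$
Let $G=g\sqrt{nD}$, so that $\eta G^2\le1/2$ and $G\le K$. Let $\|\cdot\|_*$ be the nuclear norm. From $\|v\|_1\le\sqrt n\|v\|$ we get
$$\|J\|\le G,\qquad\|(J^\top v)_p\|\le\gamma\|v\|/\sqrt D,\qquad\|J(W)-J(W')\|\le\gamma\|W-W'\|,\tag{4}$$
$$\|B_p(w,v)\|_*\le\gamma\|v\|,\qquad\|B_p(w,v)-B_p(w',v)\|_*\le\gamma\|v\|\sqrt D\,\|w-w'\|.\tag{5}$$
Only the last inequality uses Assumption 3. Lemmas B.1 and B.2 need only (4), the bound on $\eta$, and $m\ge4$.

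**Lemma B.1.** *If $\|r(W)\|,\|r(W')\|\le\varrho\le\varrho_0$, then*
$$\|r(W^1)\|^2\le\|r(W)\|^2-\eta\|\nabla\mathcal L(W)\|^2,\tag{6}$$
$$\|W^1-W'^1\|^2+\eta\|r(W)-r(W')\|^2\le(1+\eta\gamma\varrho)^2\|W-W'\|^2.\tag{7}$$

*Proof.* Put $v=\nabla\mathcal L(W)$. Then $r(W^1)=r(W)-\eta\bar Jv$, where $\bar J$ is the average of $J$ along the step and $\|\bar J-J(W)\|\le\gamma\eta\|v\|/2$. Hence
$$\|r(W^1)\|^2\le\|r(W)\|^2-2\eta\|v\|^2+\eta^2(\gamma\varrho+G^2)\|v\|^2,$$
which gives (6).

For (7), put $\Delta=W-W'$ and let $\bar J$ now be the average on $[W',W]$. Then $e:=r(W)-r(W')=\bar J\Delta$. Also $\nabla\mathcal L(W)-\nabla\mathcal L(W')=\bar J^\top e+z$ with $\|z\|\le\gamma\varrho\|\Delta\|$. Since $\|\Delta-\eta\bar J^\top e\|^2\le\|\Delta\|^2-\eta\|e\|^2$, expanding $\|\Delta-\eta\bar J^\top e-\eta z\|^2$ gives (7). $\square$

By (6) and Cauchy–Schwarz, $\tau$ steps from a point with residual at most $\varrho$ have total length at most $\varrho\sqrt{\eta\tau}$.

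**Lemma B.2** (Local Convergence, after Oymak & Soltanolkotabi). *Suppose $s_{\min}(J(W(s)))\ge\nu>0$, $\|r(s)\|\le\varrho_0$ and $\gamma\|r(s)\|\le\nu^2/15$. Then $W(t)$ converges, and $\mathcal L(t+1)\le(1-\frac23\eta\nu^2)\mathcal L(t)$ for $t\ge s$.*

*Proof.* While $s_{\min}(J)\ge5\nu/6$, inequality (6) gives both the stated contraction and
$$\|W(t+1)-W(t)\|\le\frac{12}{5\nu}\big(\|r(t)\|-\|r(t+1)\|\big).$$
Summing and using (4), the Jacobian changes by at most $12\gamma\|r(s)\|/(5\nu)<\nu/6$. By induction, the condition holds forever and the path has finite length. $\square$

**Lemma B.3** (Small Gradient Implies Curvature). *Let the signs be balanced, $\|W\|\le R$ and $\|v\|=1$. If $\|J(W)^\top v\|\le1/\Lambda$, then $b\|A(v)\|\ge K/\kappa$.*

*Proof.* Otherwise $b^2\|A(v)\|_F^2\le DK^2/\kappa^2$. Since $\lambda_\star\ge2DK^2/\kappa^2$, (2) gives $a\|\xi(v)\|\ge K/\kappa$. Now $(J(0)^\top v)_p=a_p\xi(v)/\sqrt m$, so balance yields $\|J(0)^\top v\|\ge K/(8\kappa)$. Therefore
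$$\|J(W)^\top v\|\ge\frac K{8\kappa}-\gamma R\ge K\Big(\frac1{8\kappa}-\Lambda^{-4}\Big)>\frac1\Lambda,$$
a contradiction. $\square$

The next lemma removes the $J^\top J$ term when two trajectories are compared. Fix $\varrho\le\varrho_0$, an integer $\tau$ with $\bar h=\eta\gamma\varrho\tau\le1$, and a precision $\varepsilon\in(0,1]$. For $\|r(W)\|\le\varrho$, put
$$S(W)=\eta\sum_{t<\tau}r(W^t),\qquad\text{so that }\|S(W)\|\le\bar h/\gamma.$$
The *code* of $W$ is the cell containing $(r(W),S(W))\in\mathbb R^{2n}$ in a cubic grid of side $\varepsilon^2/\sqrt{mn}$. Both vectors have norm at most $\sqrt m$, so there are $\exp(O(n\log(m/\varepsilon)))$ codes.

**Lemma B.4** (Trajectories with the Same Code). *Suppose $W,W'$ have the same code, and put $\Delta_t=W^t-W'^t$. Then*
$$\Delta_\tau=\Delta_0-\big(J(W)-J(W')\big)^\top S(W')+O\big(\bar h^{3/2}\|\Delta_0\|+\varepsilon\big).$$

*Proof.* **Step 1: Decomposition.** Put $e_t=r(W^t)-r(W'^t)$ and $E_t=\eta\sum_{s<t}e_s$. Equality of codes gives $\|e_0\|,\|E_\tau\|\le\varepsilon^2/\sqrt m$. Iterating (7), for $t\le\tau$,
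$$\|\Delta_t\|^2+\eta\sum_{s<t}\|e_s\|^2\le e^{2\bar h}\|\Delta_0\|^2.\tag{8}$$
The updates give
$$\Delta_t-\Delta_0=-J(W)^\top E_t-U_t-Z_t,\tag{9}$$
where
$$U_t=\eta\sum_{s<t}\big(J(W^s)-J(W)\big)^\top e_s,\qquad Z_t=\eta\sum_{s<t}\big(J(W^s)-J(W'^s)\big)^\top r(W'^s).$$
Since $\|W^s-W\|\le\varrho\sqrt{\eta\tau}$, we have $\|U_t\|\le\bar h\,(\eta\sum_{s<\tau}\|e_s\|^2)^{1/2}$. By (4) and (8), both $U_t$ and $Z_t$ are $O(\bar h\|\Delta_0\|)$.

**Step 2: Bounding $U_\tau$.** We have $\|J(W)^\top E_\tau\|\le\varepsilon$, so $\|\Delta_\tau-\Delta_0\|\le\varepsilon+O(\bar h\|\Delta_0\|)$. Substituting into (8) gives
$$\eta\sum_{s<\tau}\|e_s\|^2=O\big(\bar h\|\Delta_0\|^2+\varepsilon\|\Delta_0\|\big).$$
By the arithmetic–geometric mean inequality, $\|U_\tau\|=O(\bar h^{3/2}\|\Delta_0\|+\varepsilon)$.

**Step 3: Intermediate times.** We have $\|E_t\|\le2\bar h/\gamma$ and
$$\|J(W)\Delta_0\|\le\|e_0\|+\gamma\|\Delta_0\|^2\le\gamma(\varepsilon^2+\|\Delta_0\|^2).$$
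Thus (8) and (9) give
$$\|\Delta_t-\Delta_0\|^2=\|\Delta_t\|^2-\|\Delta_0\|^2-2\langle\Delta_t-\Delta_0,\Delta_0\rangle=O\big(\bar h(\|\Delta_0\|^2+\varepsilon^2)\big).$$

**Step 4: Evaluating $Z_\tau$.** By (4), each neuron moves at most $\bar h/\sqrt D$ on either trajectory. Also
$$\big(J(W^s)-J(W'^s)\big)^\top v=\int_0^1B(W'^s+\theta\Delta_s,v)\Delta_s\,d\theta.$$
By (5), this differs from its value at $s=0$ by at most $\gamma\|v\|(\|\Delta_s-\Delta_0\|+\bar h\|\Delta_0\|)$. Take $v=\eta r(W'^s)$ and sum over $s$. By Step 3,
$$Z_\tau=(J(W)-J(W'))^\top S(W')+O(\bar h^{3/2}\|\Delta_0\|+\varepsilon).$$
Insert this and Step 2 into (9). $\square$

### B.2 Proof of Lemma 4.3 (Stalling Forces a Plateau)

By (3), the path length in phase $i\le j$ is at most $(4\Lambda^4\varrho_i/(C_0\gamma))^{1/2}$. These bounds decrease geometrically, and $\varrho_0/\gamma\le2\sqrt m/D$. The squared total length is therefore $O(\Lambda^4\sqrt m/(C_0D))=O(R^2/C_0)$. This proves the first claim.

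Suppose now that $\mathcal G_{j+1}$ fails. Write $\varrho=\varrho_j$, $T=T_j$ and $v_t=\nabla\mathcal L(W(t))$. Throughout the phase, $\varrho/2<\|r(t)\|\le\varrho$. Split the phase into $\Lambda^3$ pairs of consecutive windows. By (6), some pair has $\eta\sum\|v_t\|^2\le\varrho^2/\Lambda^3$. In its first window, choose a time $s$ with $\eta\|v_s\|^2\le\varrho^2/(\Lambda^3T)$.

Applying (7) to $W(t+1)$ and $W(t)$ gives
$$\|r(t+1)-r(t)\|^2\le\eta\|v_t\|^2-\eta\|v_{t+1}\|^2+3\eta^2\gamma\varrho\|v_t\|^2.$$
By (3), the sum of these terms from $s$ to the end of the pair is at most $7M\varrho^2/(\Lambda^3T)$. There are at most $2T$ terms. So the total variation of $r$ on this interval is at most $\varrho\sqrt{14M/\Lambda^3}\le\varrho/\Lambda$. The start of the second window thus satisfies (P2), and it satisfies (P1) by the first claim.

Finally, $\|v_s\|^2\le\gamma\varrho^3/(\Lambda^3M)\le\|r(s)\|^2/\Lambda^2$. Lemma B.3 gives $b\|A(r(s))\|\ge K\varrho/(2\kappa)$. Since $b\|A(v)\|\le K\|v\|$ for all $v$, the variation bound gives (P3). $\square$

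### B.3 Proof of Lemma 4.4 (Volume Stability)

We use two standard facts (Federer, 1969). By Kirszbraun's theorem, a Lipschitz map from a subset of $\mathbb R^N$ to $\mathbb R^N$ extends to $\mathbb R^N$ with the same constant. By the area formula, an injective Lipschitz map $\Psi$ satisfies $\operatorname{vol}\Psi(Z)=\int_Z|\det\nabla\Psi|$ for Borel $Z$.

**Step 1: Classes.** Let $q$ be the number of blocks before time $t$. Then $q\le\Lambda^{15}$ and $qh\le4\Gamma\Lambda^4/C_0$. Take $\varepsilon=e^{-\Lambda^5}$. Partition the initial points in the event according to their codes in all $q$ blocks, using $(\varrho_i,\tau_i)$ in phase $i$. The number of classes is
$$\exp\big(O(qn\log(m/\varepsilon))\big)=\exp(O(\Lambda^{22}))=e^{O(m)}.$$
Fix a nonempty class $\mathcal C$.

**Step 2: An injective substitute for each block.** Let $X_i$ be the set of positions of members of $\mathcal C$ at the start of block $i$. Let $\tau$ be the length of that block, and $S_i$ the value of $S$ at one point of $X_i$. On $X_i$ define
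$$Y_i(W)=W^\tau-W+J(W)^\top S_i.$$
Lemma B.4 and $\|S(W')-S_i\|\le\varepsilon^2/\sqrt m$ give
$$\|Y_i(W)-Y_i(W')\|=O(h^{3/2}\|W-W'\|+\varepsilon).$$
Hence $Y_i$ is $O(h^{3/2})$-Lipschitz on a maximal $\varepsilon h^{-3/2}$-separated subset of $X_i$. Extend it from that subset to a map $\hat Y_i$ on $\mathbb R^N$ with the same constant. By maximality, $\hat Y_i=Y_i+O(\varepsilon)$ on $X_i$. Put
$$\Psi_i(W)=W-J(W)^\top S_i+\hat Y_i(W).$$
The map $\Psi_i-\mathrm{id}$ is $2h$-Lipschitz, so $\Psi_i$ is a bi-Lipschitz bijection. On $X_i$ we have $\Psi_i(W)=W^\tau+O(\varepsilon)$.

Starting from a point of $\mathcal C$, successive application of the $\Psi_i$ therefore tracks the GD trajectory with error $O(q\varepsilon e^{2qh})<\zeta$. By Lemma 4.3, all these images of $\mathcal C$ lie in the ball of radius $R$. The last one lies in $X^\zeta$.

**Step 3: Determinants.** For $\|W\|\le R$, balance and (5) give
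$$|\operatorname{tr}B(W,S_i)|\le\frac{|\sum_pb_p|\,|\operatorname{tr}A(S_i)|}{\sqrt m}+h\sqrt D\sum_p\|w_p\|\le hm^{3/4}+hm\Lambda^{-4}\le2hm\Lambda^{-4}.$$
For a real matrix $F$ with $\|F\|\le1/2$, we have $\log|\det(I+F)|\ge\operatorname{tr}F-N\|F\|^2$. This follows by applying $\log|1+z|\ge\operatorname{Re}z-|z|^2$ to each eigenvalue. Take $F=-B(W,S_i)+\nabla\hat Y_i(W)$. Almost everywhere on the ball,
$$\log|\det\nabla\Psi_i|\ge-2hm\Lambda^{-4}-O(Nh^{3/2})\ge-O(hm\Lambda^{-4}).$$
The sum over all $q$ blocks is at least $-O(m\Gamma/C_0)$. The area formula gives $\operatorname{vol}(\mathcal C)\le e^{O(m\Gamma/C_0)}\operatorname{vol}(X^\zeta)$.

The density of $W(0)$ is at most $\sigma^{-N}\le e^{N\ell}=e^{m\Gamma/C_0}$. Summing over classes proves the lemma. $\square$

### B.4 Proof of Lemma 4.5 (Thinness)

**Step 1: Classes of plateaus.** Write $\varrho=\varrho_j$. For $W\in\mathcal P_j$, call neuron $p$ *quiet* if $\sqrt D\|w_p^t\|\le1/\Lambda$ for all $t\le T_j$. By (P1) and Minkowski's inequality, $\sum_p\max_t\|w_p^t\|^2\le R^2$. So at most $m\Lambda^{-6}$ neurons are not quiet.

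Divide the window into $Q=M\Lambda^2$ segments of $\tau'=\Lambda^8\tau_j$ steps. Put $h'=\eta\gamma\varrho\tau'\in[\Lambda^{-2},2\Lambda^{-2}]$ and $\varepsilon=e^{-\Gamma}$. Partition $\mathcal P_j$ according to:

- the set $\mathcal I$ of quiet neurons;
- the code of each segment;
- the coordinates of the other neurons at the start of each segment, rounded to a grid of side $\varepsilon/\sqrt N$.

The number of classes is at most $2^m\exp(O(Qn\Gamma+QN\Lambda^{-6}\Gamma))=e^{O(m)}$.

**Step 2: A common linear model.** Fix a class, and let $\bar r$ be the initial residual of one member. By (P2) and the first code, the residual of every member stays within $2\varrho/\Lambda$ of $\bar r$. On the quiet coordinates, define the symmetric matrix
$$F=-\eta\tau'\bigoplus_{p\in\mathcal I}B_p(0,\bar r),\qquad\|F\|\le h'.$$
Take two members, and let $z_i$ be the quiet part of their difference after $i$ segments. For $i<Q$, the remaining part has norm at most $\varepsilon$. Lemma B.4, (5) and the definition of quiet give
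$$z_{i+1}=(I+F)z_i+O\big(h'\Lambda^{-1}\|z_i\|+\varepsilon\big).\tag{10}$$

Put $\mu=h'/(8\kappa)$. Let $V\subset\mathbb R^N$ be spanned by the eigenvectors of $F$ with eigenvalue at least $\mu$, and let $P$ be the orthogonal projection onto $V$. Choose an eigenvalue of $A(\bar r)$ of largest modulus. By (P3), each quiet neuron whose $b_p$ has the opposite sign and satisfies $|b_p|\ge b/2$ contributes a direction to $V$. Hence
$$\dim V\ge m/16-m\Lambda^{-6}\ge m/20.$$

**Step 3: Each class is thin along $V$.** We claim that any two members satisfy
$$\|(I-P)(W-W')\|\le\zeta\quad\Longrightarrow\quad\|P(W-W')\|\le2\zeta.\tag{11}$$
Suppose not. Put $c_i=\|Pz_i\|$ and $c_i'=\|(I-P)z_i\|$, so that $c_0>2\zeta$ and $c_0'/c_0\le1/2$.

While $c_i\ge\zeta$ and $c_i'\le c_i$, the error in (10) is at most $\theta c_i$ with $\theta=O(h'/\Lambda)$. Here we use $\varepsilon\le\zeta h'/\Lambda$. For large $C_0$, we have $\theta\le\mu/4$ and $Q\theta=O(M/\Lambda)\le1/4$. The spectral splitting gives
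$$c_{i+1}\ge(1+\mu-\theta)c_i,\qquad c'_{i+1}\le(1+\mu)c'_i+\theta c_i.$$
Thus $c_i$ increases, and $c'_i/c_i$ increases by at most $2\theta$ per segment. Both conditions persist through all $Q$ segments. Since $\mu Q\ge\Gamma/8$,
$$c_Q\ge\zeta e^{\mu Q/2}\ge e^{\Gamma/80}>2R.$$
This contradicts (P1) and proves (11).

**Step 4: Volume of the plateau set.** Cover the radius-$R$ ball of $V^\perp$ by at most $(3R\sqrt N/\zeta)^{N-\dim V}$ cubes of diameter at most $\zeta$. By (11), the part of the class above one cube has diameter at most $3\zeta$. Its $\zeta$-neighborhood lies in a cube of side $8\zeta$. Summing over cubes and classes,
$$\operatorname{vol}(\mathcal P_j^\zeta)\le e^{O(m)}(24R\sqrt N)^N\zeta^{m/20}\le\exp\big(O(N\ell)-m\Gamma/400\big).$$

**Step 5: Volume of the singular set.** Fix a $(\zeta/G)$-net of the unit sphere of $\mathbb R^n$ with at most $(3G/\zeta)^n=e^{O(m)}$ points. Every $W\in\mathcal S^\zeta$ has $\|W\|\le R$ and $\|J(W)^\top v\|\le3\zeta$ for some net point $v$. Lemma B.3 gives $b\|A(v)\|\ge K/\kappa$. There is also a set $\mathcal I$ of at least $m/20$ neurons with $b_p\ge b/2$ and $\sqrt D\|w_p\|\le1/\Lambda$.

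Fix $v$ and $\mathcal I$. Let $\omega$ be a unit eigenvector of $A(v)$ for an eigenvalue of largest modulus. For $p\in\mathcal I$, the function $w_p\mapsto\langle(J^\top v)_p,\omega\rangle$ has derivative $\omega^\top B_p(w_p,v)\omega$ along $\omega$. By (5), on the ball $\sqrt D\|w_p\|\le1/\Lambda$ this derivative has constant sign and modulus at least
$$\gamma/(2\kappa)-\gamma/\Lambda\ge1/m.$$
The function must lie in $[-3\zeta,3\zeta]$. So each line parallel to $\omega$ meets the admissible values of $w_p$ in length at most $6m\zeta$. Fubini's theorem and a sum over $(v,\mathcal I)$ give
$$\operatorname{vol}(\mathcal S^\zeta)\le e^{O(m)}(2R)^N(6m\zeta)^{m/20}\le\exp\big(O(N\ell)-m\Gamma/400\big).\qquad\square$$

### B.5 Proof of Theorem 4.2

**Step 1: Initialization.** A Rademacher sum $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality and symmetry, each of $a_p\ge a/2$, $b_p\ge b/2$ and $b_p\le-b/2$ has probability at least $3/32$. By Hoeffding's inequality, the signs are balanced except with probability $3e^{-m/512}+2e^{-\sqrt m/2}$.

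Except with probability $e^{-N/2}$, we have $\|W(0)\|\le2\sigma\sqrt N\le R/4$. Given such a $W(0)$, each $u_i(0)$ is a Rademacher sum of variance at most $gDR^2/m\le\Lambda^{-7}$. So $\max_i|u_i(0)|\le1$ except with probability $2ne^{-\Lambda^7/2}$. Altogether, balance and $\mathcal G_0$ hold except with probability $e^{-\Lambda}\le\delta/2$.

**Step 2: Every phase succeeds.** Fix balanced signs. Apply Lemmas 4.4 and 4.5 to $\mathcal P_j$ at the start of each window of each phase $j<\Gamma$, and to $\mathcal S$ at time $t_\Gamma$. For large $C_0$, the total probability of these events is at most
$$(2\Lambda^3\Gamma+1)\exp\big(-m\Gamma/400+O(m\Gamma/C_0)\big)\le e^{-m}\le\delta/2.$$
Outside them, Lemma 4.3 shows inductively that $\mathcal G_0$ implies $\mathcal G_\Gamma$, and that $s_{\min}(J(W(t_\Gamma)))>\zeta$.

**Step 3: Linear convergence.** We have $\gamma\varrho_\Gamma\le2^{-\Gamma}\le\zeta^2/15$, so Lemma B.2 applies at time $t_\Gamma$ with $\nu=\zeta$. The iterates converge, and from then on the loss contracts by the factor $1-\frac23\eta\zeta^2$. For large $C$, $\frac23\zeta^2\ge(\sigma\delta/m)^{Cdg}$.

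**Step 4: The bound at all times.** By (3), $\eta\gamma\varrho_jt_j\le4\Lambda^4/C_0$. For $t$ in phase $j<\Gamma$, this gives $\eta\gamma t\|r(t)\|\le8\Lambda^4/C_0$.

For $t\ge t_\Gamma$, put $x=\eta\gamma\varrho_\Gamma(t-t_\Gamma)$. Step 3 gives $\|r(t)\|\le\varrho_\Gamma e^{-x}$, so $\eta\gamma t\|r(t)\|\le4\Lambda^4/C_0+xe^{-x}$.

In both cases $\|r(t)\|\le\Lambda^4\sqrt m/(\eta t)$. Since $\Lambda^2\le32C_0^4\Theta$, the theorem follows. $\square$

## C Proof of Proposition 4.6

We use the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $\chi$, whose mean has least eigenvalue $\lambda$. The sum has least eigenvalue at least $3\lambda/4$, except with probability $ne^{-\lambda/(32\chi)}$.

Apply this to $JJ^\top$ with $\chi=G^2/m$. It gives $s_{\min}(J(W(0)))^2\ge3\lambda_0/4$, except with probability $\delta/2$.

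Next, $\mathbb E\|u(0)\|^2\le ngD\sigma^2\le n\delta/2$. By Markov's inequality, $\|r(0)\|\le\varrho_0$ except with probability $\delta/2$.

The width condition gives $\gamma\varrho_0=2gDn/\sqrt m\le\lambda_0/20$. It also gives $m\ge4$, because $\lambda_0\le gD$. Lemma B.2 with $s=0$ and $\nu^2=3\lambda_0/4$ completes the proof. $\square$
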